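# Principal Effects When Every Covariate Is a Moderator

Claude

*Autonomous unpublished manuscript*

## Abstract

In an experiment with one-way noncompliance, covariates that predict compliance can identify principal effects without an exclusion restriction, principal ignorability, or a distributional model. Existing results of this kind require that some covariate not moderate the treatment effect, or that moderation follow a finite-dimensional model satisfying an assumed rank condition. We show that neither is needed. Let the effect in each stratum be an unknown function of all the covariates, with interactions of order at most $k$, and let the principal score have an additive index. We characterize the link functions for which any $2k+1$ predictive covariates identify the conditional principal effects, and show that $2k$ do not suffice for any link. In particular, three covariates, even binary ones, identify arbitrary additive moderation under the logit, probit, and complementary log-log links. The inverse problem is well posed. An instrumental variables regression gives root-$n$ inference with ordinary sandwich standard errors, using scores learned at an arbitrarily slow rate. We also find the exact information cost of allowing moderation when covariates are weakly predictive.

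## 1 Introduction

Suppose a school randomizes access to an online tutor, and only some of the students with access use it. An evaluator may want separate effects for those who would use it and those who would not. These are principal effects (Frangakis and Rubin, 2002). They are hard to estimate because the two kinds of students cannot be told apart in the control arm.

The classical solutions assume no effect on non-users (Angrist et al., 1996), a parametric outcome distribution (Imbens and Rubin, 1997), or that covariates explain the association between usage and control outcomes (Ding and Lu, 2017). The last assumption, principal ignorability, also underlies recent work on heterogeneous principal effects (Zhang et al., 2026). Relaxing it leads to bounds (Chen et al., 2026).

Another approach compares effects across covariate groups with different rates of usage (Jo, 2002; Ding et al., 2011; Jiang and Ding, 2021). Sales, Vanacore, and Ottmar (2022) turned it into a simple regression estimator, GEEPERs, and also exposed its main weakness. In their simulations, one covariate that moderated the treatment effect reduced the coverage of 95% intervals to about 40%. Yet good predictors of usage, such as prior achievement, are natural moderators. Their Proposition 3, like Proposition 1 of Jiang and Ding (2021), accommodates finitely many prespecified terms, provided the resulting regressors are linearly independent. This leaves open whether principal effects can be recovered when every covariate moderates the effect in an unknown way.

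The closest ideas elsewhere concern invalid instruments. Kang et al. (2016) identify an effect when most candidate instruments are valid. Sun et al. (2023) and Bu et al. (2026) use interactions among the instruments, and Guo and Bühlmann (2022) use curvature of the first stage. These methods target a constant coefficient under an assumed relevance condition. Here the unknowns are two functions, and the task is to prove that the corresponding infinite-dimensional rank condition holds.

This paper makes three contributions. The main one, Theorem 1, is an exact identification theory for moderation of any interaction order. Theorem 2 gives an estimator that needs no model for control outcomes and accepts machine-learned scores. Theorem 3 computes how much information survives. The last two address questions raised by Sales et al. about flexible score models, regularization, and the right measure of predictive strength.

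Section 2 sets up the problem, and Sections 3–5 present these results in turn. Section 6 concludes. All proofs are in the appendix.

## 2 Background

Each subject has covariates $X=(X_1,\dots,X_p)$, an assignment $Z\in\{0,1\}$, integrable potential outcomes $Y_T,Y_C$, and potential usage indicators $S_T,S_C\in\{0,1\}$. Each $X_j$ may be discrete, continuous, or a vector. We observe $n$ independent copies of $(X,Z,S,Y)$, where $S$ and $Y$ are the values under the assigned condition.

**Assumption 1 (Strong Monotonicity and Randomization).** $S_C=0$, and $Z$ is independent of $(X,S_T,Y_T,Y_C)$, with known $\pi=\Pr(Z=1)\in(0,1)$.

### 2.1 Principal Effects and Moderators

For $s=0,1$, the conditional and average principal effects are
$$\tau_s(x)=\mathbb E[Y_T-Y_C\mid X=x,S_T=s],\qquad \tau^s=\mathbb E[\tau_s(X)\mid S_T=s].$$
A function has *order $k$* if it is a sum of functions that each depend on at most $k$ covariates. Order 0 means constant and order 1 means additive.

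**Assumption 2 (Moderation of Order $k$).** $\tau_0$ and $\tau_1$ have order $k$.

The assumptions of GEEPERs imply the case $k=0$. For $k\ge1$, every covariate may be a moderator, with a different unknown shape in each stratum. The dependence of $Y_C$ on $(X,S_T)$ is unrestricted, so principal ignorability may fail arbitrarily.

### 2.2 Principal Scores

The principal score $e(x)=\Pr(S_T=1\mid X=x)$ is identified from the treatment arm. For a pair of functions $f=(f_0,f_1)$, write
$$Tf=(1-e)f_0+ef_1,\qquad L_sf=\mathbb E[f_s(X)\mid S_T=s].$$
With $\tau=(\tau_0,\tau_1)$, we have $\tau^s=L_s\tau$ and
$$\mathbb E[Y\mid X,Z=1]-\mathbb E[Y\mid X,Z=0]=T\tau(X).\tag{1}$$
Thus $\tau$, and with it $\tau^0$ and $\tau^1$, is identified whenever $T$ is injective on pairs of order $k$.

The remaining assumptions concern only the observed distribution. A *link* is a continuous, strictly increasing distribution function on $\mathbb R$.

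**Assumption 3 (Overlapping Covariates).** The law of $X$ has a positive density with respect to the product $\nu$ of its marginals.

**Assumption 4 (Additive Index).** $e(x)=F\{g_1(x_1)+\dots+g_p(x_p)\}$ for a link $F$ and functions $g_j$, none of which need be known.

Covariate $j$ is *predictive* if $g_j(X_j)$ is not almost surely constant. We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $\|f\|^2=\|f_0\|^2+\|f_1\|^2$ for pairs.

## 3 Identification

### 3.1 Building Intuition: Additive Moderation

Take $k=1$ and a logistic score with two covariates. The additive pair
$$f_0=-\exp(g_2),\qquad f_1=\exp(-g_1)\tag{2}$$
satisfies $Tf=0$. Adding it to $\tau$ changes both principal effects and leaves (1) unchanged.

With three binary covariates, (1) consists of eight equations in eight unknowns. Counting does not settle the matter. If $e$ is itself additive, for example, then $f=(-e,1-e)$ satisfies $Tf=0$ however many covariates there are. We need to know for which links the system is never singular, whatever the coefficients of the index.

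### 3.2 Moderation of Any Order

The answer is a one-dimensional interpolation property of the link.

**Definition.** A link $F$ is *$k$-admissible* if, for every $0\le m\le k$, the only polynomials $P,Q$ of degree at most $m$ such that $P+QF$ vanishes at $2m+2$ equally spaced points are $P=Q=0$.

**Theorem 1.** *Fix $k\ge1$ and a link $F$.*

*(a) Suppose $F$ is $k$-admissible, Assumptions 1–4 hold, and at least $2k+1$ covariates are predictive. Then $\tau_0$ and $\tau_1$ are identified almost everywhere. If also the $g_j$ are bounded and the density in Assumption 3 is bounded away from $0$ and $\infty$, there is $\kappa>0$ such that*
$$\|Tf\|\ge\kappa\|f\|\quad\text{for every pair } f \text{ of order } k.\tag{3}$$

*(b) Suppose $F$ is not $k$-admissible. Then there are two laws satisfying Assumptions 1–4, with $2k+1$ independent binary predictive covariates, that have the same observed distribution but differ in both $\tau^0$ and $\tau^1$.*

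*(c) For every link, such a pair of laws exists with $2k$ binary predictive covariates. For the logit link, it exists for every covariate law satisfying Assumption 3 and all bounded $g_j$ with at most $2k$ predictive covariates.*

Part (a) has no exceptional parameter values. Inequality (3) says that separating the two strata is a well-posed problem, even though both unknowns are nonparametric.

The proof attaches a quadratic form to each box of index values. The form is singular exactly when identification fails on that box. As in the Morse index theorem, enlarging a singular box must use up a negative eigenvalue. But on a very large cube every link looks like the majority function, whose signature can be computed, and no negative eigenvalue is missing.

**Proposition 1.**

*(a) The logit and Cauchy links are $k$-admissible for every $k$.*

*(b) A $C^3$ link with $F'>0$ is 1-admissible if and only if $(F')^{-1/2}$ is strictly convex.*

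*(c) The probit link is not 2-admissible.*

*(d) If $F$ is real analytic and $2k+1$ of the variables $g_j(X_j)$ have Lebesgue densities, then Assumptions 1–4 identify $\tau_0$ and $\tau_1$, whether or not $F$ is admissible.*

Part (b) covers every smooth, positive, log-concave density that is not constant on an interval. Examples are the probit, the complementary log-log, and the link obtained by omitting an independent normal or uniform covariate from a logistic model.

### 3.3 More than Two Strata

For multinomial logit scores, the same number of covariates handles any number of usage levels.

**Proposition 2.** *Let $S_T\in\{1,\dots,K\}$, with $\Pr(S_T=s\mid X=x)$ proportional to $\prod_jq_{sj}(x_j)$ and all $q_{sj}>0$. Suppose Assumptions 1 and 3 hold and every $\tau_s$ has order $k$. If $q_{1j}(X_j),\dots,q_{Kj}(X_j)$ are linearly independent random variables for each of $2k+1$ covariates $j$, then $\tau_1,\dots,\tau_K$ are identified.*

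## 4 Estimation

We return to binary $S_T$, and assume from now on that the density in Assumption 3 is bounded away from $0$ and $\infty$. Let $\mathcal H$ be the square-integrable functions of order $k$. These are the functions whose Hoeffding components under $\nu$ vanish above order $k$. Hence $\mathcal H$ is closed and its bounded elements are dense.

Under (3), the Riesz theorem gives a unique $w_s\in T\mathcal H^2$ with
$$\mathbb E[w_s\,Tf]=L_sf\ \text{ for all } f\in\mathcal H^2,\qquad \|w_s\|=\sup_{f\ne0}\frac{|L_sf|}{\|Tf\|}.\tag{4}$$

Choose a basis $b=(b_1,\dots,b_J)'$ of a subspace $\mathcal H_n\subset\mathcal H$. Split the sample into halves, and do the following for each half.

1. On the *other* half, fit a score $\hat e$ with values in $[0,1]$ and an outcome adjustment $\hat\mu$, by any method. The choice $\hat\mu=0$ is allowed.
2. Let $\omega=(Z-\pi)/\{\pi(1-\pi)\}$, and define
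$$D=\omega\{Y-\hat\mu(X)\},\qquad R=\frac Z\pi\begin{pmatrix}(1-S)\,b\\ S\,b\end{pmatrix},\qquad \hat V=\begin{pmatrix}(1-\hat e)\,b\\ \hat e\,b\end{pmatrix}.$$
Regress $D$ on $R$ with instruments $\hat V$. That is, $\hat\beta=\hat A^{-1}\mathbb P_n\hat VD$, where $\hat A=\mathbb P_n\hat VR'$ and $\mathbb P_n$ averages over the current half.
3. Let $\hat\tau_s=b'\hat\beta_s$, where $\hat\beta_s$ is block $s$ of $\hat\beta$. Average $\hat\tau_s(X)$ over treated subjects with $S=s$, and write this average as $\hat\ell'\hat\beta$.

Let $\hat\tau^s$ be the mean of the two results. Within each half, put
$$\hat\varphi=\frac{Z\,1\{S=s\}}{\mathbb P_nZ\,1\{S=s\}}\{\hat\tau_s(X)-\hat\ell'\hat\beta\}+\hat\ell'\hat A^{-1}\hat V(D-R'\hat\beta).$$
Then $n^{-2}\sum_i\hat\varphi_i^2$ is the ordinary sandwich variance that treats $\hat e$ and $\hat\mu$ as fixed.

The estimator depends only on $\mathcal H_n$. We may therefore take $b$ orthonormal, and we set $\zeta=\sup_x|b(x)|$.

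**Theorem 2.** *Suppose Assumptions 1–2 and (3) hold, $\mathbb E[Y_T^2+Y_C^2\mid X]$ is bounded, and:*

*(i) $\sup|\hat e-e|\to_p0$, and $\sup|\hat\mu-\mu|\to_p0$ for some bounded function $\mu$;*

*(ii) $\operatorname{dist}(h,\mathcal H_n)\to0$ for each $h\in\mathcal H$, $\operatorname{dist}(\tau_s,\mathcal H_n)=O(n^{-1/2})$ for $s=0,1$, and $\zeta^2J/n\to0$.*

*Then $\|\hat\tau_s-\tau_s\|=O_p(\sqrt{J/n})$,*
$$\sqrt n(\hat\tau^s-\tau^s)\to_d N(0,\mathbb E\varphi^2),\qquad n^{-1}\textstyle\sum_i\hat\varphi_i^2\to_p\mathbb E\varphi^2,$$
*where*
$$\varphi=\frac{Z\,1\{S=s\}}{\pi\Pr(S_T=s)}\{\tau_s(X)-\tau^s\}+w_s(X)\rho,\qquad \rho=\omega\{Y-\mu(X)-Z\tau_S(X)\}.$$

No rate is required of $\hat e$, and $\mu$ need not be a correct regression. For covariates on $[0,1]^p$ with density bounded above and below, splines satisfy (ii) when the components of $\tau_s$ have Hölder smoothness greater than $k$.

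The ingredients of the estimator are familiar: treatment-by-covariate instruments (Ten Have et al., 2007; Small, 2012), sieves (Ai and Chen, 2003), and cross-fitted instruments (Chernozhukov et al., 2018; Chen et al., 2020). Inequality (3) is what makes them work with no excluded covariate.

## 5 The Cost of Allowing Moderators

The quantity $\|w_s\|$ measures the difficulty of the problem for every estimator.

**Proposition 3.** *Fix the law of $X$ and a score $0<e<1$ satisfying (3). Consider the law at which $Y_T,Y_C$ are independent $N(0,\sigma^2)$ variables, independent of $(X,S_T)$. Under Assumptions 1–2, the local asymptotic minimax value of $n$ times the mean squared error for $\tau^s$ at this law is at least*
$$\frac{\sigma^2\|w_s\|^2}{\pi(1-\pi)}.$$
*This equals the asymptotic variance in Theorem 2 at that law, with $\mu=0$.*

To evaluate the bound, we use a design like that of Sales et al. Let the covariates be independent, and let
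$$e(X)=F(t_0+\alpha G),\qquad G=\textstyle\sum_jg_j(X_j),$$
where the $g_j$ are bounded, with mean zero and variances $v_j$. The parameter $\alpha>0$ controls predictive strength. Suppose that for $j=0,\dots,k$ there are Padé polynomials $P_j,Q_j$, of degree at most $j$ and with $Q_j(0)=1$, such that
$$Q_j(t)F(t_0+t)-P_j(t)=c_jt^{2j+1}+o(t^{2j+1}),\qquad c_j\ne0.\tag{5}$$
Let $\mathcal E_d$ denote the elementary symmetric polynomial of degree $d$.

**Theorem 3.** *Let $k\ge0$, and suppose at least $2k+1$ of the $v_j$ are positive. Then (3) holds for all small $\alpha$, and*
$$\lim_{\alpha\to0}\alpha^{2k+1}\|w_s\|=\frac{|s-F(t_0)|}{(2k+1)!\,|c_k|\sqrt{\mathcal E_{2k+1}(v_1,\dots,v_p)}}.$$
*For the logit link, (5) holds at every $t_0$, and*
$$\|w_s\|^2\sim\frac{\binom{2k}{k}^2}{\Pr(S_T=s)^2\,\alpha^{4k+2}\,\mathcal E_{2k+1}(v_1,\dots,v_p)}.$$

Without moderators, the effective sample size is proportional to $n\alpha^2\sum_jv_j$. With additive moderators it is proportional to
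$$n\alpha^6\sum_{i<j<l}v_iv_jv_l.$$
So the information comes from *triples* of predictors.

The lower bound of order $\alpha^{-6}$ on the variance already applies to moderation that is linear in $G$. To see this, take $f_0=-P_1(\alpha G)$ and $f_1-f_0=Q_1(\alpha G)$ in the proof of Proposition 3. This explains the very large standard errors that Sales et al. report when interactions are added. Regularization cannot remove the cost in the local minimax sense.

## 6 Discussion

Principal effects can be identified without any covariate that predicts usage while leaving the effect unchanged. Under an admissible link, it is enough that each moderating interaction involve fewer than half of the predictors of usage. Theorem 1 shows that both the count and the class of links are exact.

There are two important limits. First, Assumption 2 is substantive. An unmeasured variable that affects usage and shifts both potential outcomes equally is harmless. One that affects usage and the *effect* will usually violate the assumption. Dropping a suspected moderator from the analysis can create such a variable, which is a reason to keep moderators and model them.

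Second, the method needs large experiments or strong predictors, as Theorem 3 shows. Theorem 2 holds at a fixed law with fixed $p$, and we have not studied finite-sample performance. Inference that remains valid as $\alpha\to0$ with $n$ is a natural next step.

## A Appendix: Proofs and Calculations

Throughout, $d=2k+1$. For a pair $f$ we write $u=f_1-f_0$, so that $Tf=f_0+eu$.

### A.1 A Quadratic Form on Boxes

A *box* is a set $\prod_{j=1}^d\{l_j,l_j+a_j\}$ with all $a_j>0$. It is a *cube* if the $a_j$ are equal. Label its vertices by $y\in\{0,1\}^d$, and put
$$e(y)=F\Big\{\sum_j(l_j+a_jy_j)\Big\},\qquad |y|=\sum_jy_j,\qquad \chi(y)=(-1)^{d-|y|}.$$
Let $\mathcal P$ be the functions of order $k$ on $\{0,1\}^d$, that is, the multilinear polynomials of degree at most $k$. Its dimension is $2^{d-1}$. Define a symmetric bilinear form on $\mathcal P$ by
$$B(u,u')=(-1)^k\sum_y\chi(y)\,e(y)\,u(y)\,u'(y).$$
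Call the box *singular* if $B$ is singular. Let $N=\sum_{i\le k-1}\binom{2k}{i}$.

**Lemma 1.** *A box is singular if and only if $f_0+eu=0$ for some nonzero $(f_0,u)\in\mathcal P^2$.*

*Proof.* For $u,u'\in\mathcal P$, the product $uu'$ has degree less than $d$, so $\sum\chi uu'=0$. The pairing $\sum\chi uu'$ is nondegenerate on the $2^d$-dimensional space of all functions. By dimension, $\mathcal P$ is its own orthogonal complement. Hence $u\in\ker B$ exactly when $eu\in\mathcal P$. ∎

**Lemma 2.** *For large $a$, the form of the cube $\{-a,a\}^d$ is nonsingular and has exactly $N$ negative eigenvalues.*

*Proof.* As $a\to\infty$, $e$ tends to the indicator of the set $\{y:d-|y|\le k\}$. Restriction to this set is an isomorphism on $\mathcal P$, because the basis $\prod_{j\in I}(1-y_j)$, $|I|\le k$, has a unitriangular evaluation matrix there. (This property of majority is familiar from Dalai et al., 2006.)

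In these coordinates the limiting form is diagonal, with entries $(-1)^{k+d-|y|}$. The number of negative entries is $\binom d{k-1}+\binom d{k-3}+\cdots$, which equals $N$ by Pascal's rule. Eigenvalues are continuous, so the claim follows. ∎

**Lemma 3.** *$F$ is $k$-admissible if and only if no cube is singular.*

*Proof.* On a cube, $e(y)=F(t+a|y|)$ for some $t$ and $a>0$. Suppose $F$ is $k$-admissible and $f_0+eu=0$. We show that $u=0$ by induction on $k\ge0$.

If $u$ is symmetric, as it must be when $k=0$, then so is $f_0$. Both are then polynomials of degree at most $k$ in $|y|$ (Minsky and Papert, 1969). Since $|y|$ takes $2k+2$ equally spaced values, admissibility gives $u=0$.

Otherwise, after relabeling coordinates, $\tilde u(y')=u(1,0,y')-u(0,1,y')$ is nonzero. Define $\tilde f_0$ likewise. Both have order $k-1$ on $\{0,1\}^{2k-1}$, and
$$\tilde f_0+F(t+a+a|y'|)\,\tilde u=0.$$
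This contradicts the induction hypothesis.

Conversely, let $P+QF$ vanish at $t,t+a,\dots,t+(2m+1)a$, where $(P,Q)\neq0$ and both degrees are at most $m\le k$. Then $Q\ne0$. Put
$$\theta(y)=t+a(|y|-k+m),\qquad \eta(y)=\prod_{i=1}^{k-m}(y_{2i-1}-y_{2i}).$$
Where $\eta\ne0$, the values of $\theta$ are exactly the given points. So $f_0=\eta P(\theta)$ and $u=\eta Q(\theta)\neq0$ lie in $\mathcal P$ and satisfy $f_0+F(\theta)u=0$. ∎

The next lemma carries information from cubes to arbitrary boxes.

**Lemma 4 (Gluing).** *Cut a box along one axis into consecutive boxes $1,\dots,M$. Suppose the form of box $i$ is positive semidefinite on a subspace of codimension at most $n_i$. Suppose also that each of the $M+1$ parallel faces belongs to a box whose form is positive definite on its subspace. Then the form of the whole box is positive definite on a subspace of codimension at most $\sum_in_i-(M-1)N$.*

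*Proof.* Identify $u\in\mathcal P$ with its restrictions to the lower and upper faces. These are two polynomials of degree at most $k$ on $\{0,1\}^{2k}$ whose difference has degree at most $k-1$, and every such pair occurs. The possible differences form a space of dimension $N$.

Consider chains $(u_0,\dots,u_M)$ in which each consecutive pair is of this kind. They form a space of dimension $\dim\mathcal P+(M-1)N$. The quadratic form of box $i$ at $(u_{i-1},u_i)$ equals $C_i(u_i)-C_{i-1}(u_{i-1})$, where the quadratic form $C_i$ depends only on face $i$. These terms telescope to the form of the whole box at $(u_0,u_M)$.

Now require each consecutive pair to lie in its given subspace. This lowers the dimension by at most $\sum_in_i$. On the remaining chains the telescoping sum is nonnegative, and it is zero only if every $u_i$ is zero. Therefore the map from these chains to $(u_0,u_M)\in\mathcal P$ is injective, and the whole form is positive definite on its image. ∎

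**Lemma 5.** *If $k\ge1$ and $F$ is $k$-admissible, then no box is singular.*

*Proof.* Call a box *positive* if its form is positive definite on a subspace of codimension at most $N$.

*Step 1: cubes.* The set of cubes is connected, and none is singular by Lemma 3. By Lemma 2, every cube has exactly $N$ negative eigenvalues. In particular, every cube is positive.

*Step 2: a bound for all boxes.* A box with rational side lengths is a grid of equal cubes. Applying Lemma 4 with all $n_i=N$, one axis at a time, shows that it is positive. By continuity, every box has at most $N$ negative eigenvalues. Its form is thus positive semidefinite on a subspace of codimension at most $N$.

*Step 3: every box is positive.* Fix sides $a_1,\dots,a_d$ and $0<\delta<\min_ja_j/2$. We show by induction on $i$ that all boxes with sides $(a_1,\dots,a_i,\delta,\dots,\delta)$ are positive. The case $i=0$ is Step 1. For $i\ge1$, cut axis $i$ into lengths $\delta$, $a_i-2\delta$, and $\delta$. The outer pieces are positive by induction, and they contain all four faces. Step 2 applies to the middle piece. Lemma 4 then shows that the box is positive.

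*Step 4: no box is singular.* Suppose one is. It is positive and has a zero eigenvalue, so it has at most $N-1$ negative eigenvalues. Choose $a$ so that it lies in $(-a,a)^d$. Extend it along the first axis to endpoints $-a$ and $a$, by attaching a box on each side. Both attached boxes are positive. By Lemma 4 with $(n_1,n_2,n_3)=(N,N-1,N)$, the extended box also has at most $N-1$ negative eigenvalues.

Repeat along the other axes. We obtain a cube with at most $N-1$ negative eigenvalues, contradicting Step 1. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let covariates $1,\dots,d$ be predictive. Each $g_j(X_j)$, $j\le d$, puts positive mass on two separated intervals. So there is $\delta>0$ such that
$$\Pr\{|g_j(X_j)-c|\ge\delta\}\ge\delta\quad\text{for all } c\in\mathbb R,\ j\le d.$$

Draw $X,X'$ independently from $\nu$. For $I\subset\{1,\dots,d\}$, let $X^I$ be $X$ with the coordinates in $I$ replaced by those of $X'$. Each $X^I$ has law $\nu$. Let $\Omega$ be the event that $|g_j(X_j')-g_j(X_j)|\ge\delta$ for all $j\le d$. Then $\Pr(\Omega\mid X)\ge\delta^d$.

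On $\Omega$, the index values at the points $X^I$ come from a box, once $\sum_{j>d}g_j(X_j)$ is absorbed into its first axis. A pair $f$ of order $k$ restricts to an element of $\mathcal P^2$.

If $Tf=0$ almost everywhere, then almost surely $Tf(X^I)=0$ for all $I$. Lemmas 1 and 5 give $f(X)=0$ on $\Omega$. Since $\Pr(\Omega\mid X)>0$, we conclude that $f=0$ almost everywhere. By Assumption 3, $\nu$ and the law of $X$ have the same null sets, so (1) identifies $\tau$.

If the $g_j$ are bounded, the boxes arising on $\Omega$ lie in a compact set of nonsingular boxes. Hence there is $\kappa_0>0$ such that
$$\sum_I(Tf)(X^I)^2\ge\kappa_0\{f_0(X)^2+f_1(X)^2\}\,1_\Omega .$$
Taking expectations gives $2^d\|Tf\|_\nu^2\ge\kappa_0\delta^d\|f\|_\nu^2$. The density bounds then give (3).

The remaining parts use the following construction.

**Lemma 6.** *Fix the law of $X$, a score $0<e<1$, and a bounded pair $f$. For small $|\varepsilon|$, there is a law satisfying Assumption 1 with score $e$ and $\tau=\varepsilon f$, under which*
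$$Y\mid X,Z,S\ \sim\ N\{\varepsilon(Z-\pi)\,Tf(X),\ \sigma^2\}.$$

*Proof.* Let $\xi,\xi'$ be independent $N(0,\sigma^2)$ variables, independent of $X$. Set
$$\Pr(S_T=1\mid X,\xi,\xi')=e-\varepsilon\,e(1-e)\,u\,\frac{\operatorname{sign}\xi}{\mathbb E|\xi|},$$
$$Y_C=\xi-\varepsilon\pi\,Tf,\qquad Y_T=\xi'+\varepsilon(1-\pi)\,Tf.$$
The probability lies in $[0,1]$ for small $|\varepsilon|$, and the score is $e$. We have $\mathbb E[\xi\mid X,S_T=1]=-\varepsilon(1-e)u$ and $\mathbb E[\xi\mid X,S_T=0]=\varepsilon eu$. In both cases the value is $\varepsilon(Tf-f_s)$, so $\tau_s=\varepsilon f_s$. The observed law is as stated, because $S_T$ is unobserved under control and is independent of $\xi'$ given $X$. ∎

**Parts (b) and (c).** By Lemma 6, it suffices to find a bounded pair of order $k$ with $Tf=0$ and $\mathbb E[ef_1]\ne0$. Then $\mathbb E[(1-e)f_0]\ne0$ as well, so both principal effects vary with $\varepsilon$ while the observed law does not.

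In (b), Lemmas 1 and 3 supply a nonzero $f$ with $Tf=0$ on a cube. With $2k$ binary covariates, such an $f$ exists because $2\sum_{i\le k}\binom{2k}{i}>2^{2k}$. In either case $f_1\ne0$ at some vertex, since $0<e<1$. Choose independent nondegenerate binary covariates concentrated near that vertex, so that $\mathbb E[ef_1]\ne0$.

For the logit with at most $2k$ predictive covariates, write the index as $G_1+G_2$, with each term depending on at most $k$ covariates. As in (2), take $f_0=-\exp(G_2)$ and $f_1=\exp(-G_1)>0$. ∎

### A.3 Proof of Proposition 1

**(a)** By Rolle's theorem, a function whose $(m+1)$th derivative has at most $m$ zeros has at most $2m+1$ zeros.

For the logit, $P+QF$ has the same zeros as $P+(P+Q)\exp(t)$. If $P+Q\ne0$, the $(m+1)$th derivative of the latter is $\exp(t)$ times a nonzero polynomial of degree at most $m$. If $P+Q=0$, then $2m+2$ zeros force $P=Q=0$.

For the Cauchy link, the case $Q=0$ is immediate. If $Q\ne0$, the $(m+1)$th derivative of $P+QF$ is $r(t)/(1+t^2)^{m+1}$ for a polynomial $r$, which is nonzero because $F$ is not rational. Near $+\infty$, $P+QF$ is a polynomial of degree at most $m$ plus a convergent series in $1/t$. So that derivative is $O(t^{-m-2})$, and $\deg r\le m$.

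**(b)** Let $h=(F')^{-1/2}$, so that
$$h''=\frac{3F''^2-2F'F'''}{4F'^{5/2}}.$$
The case $m=0$ of admissibility holds for every link.

Suppose $h$ is strictly convex and $P+QF$ has four zeros, with $P,Q$ affine and not both zero. If $P$ and $Q$ were proportional there would be at most two zeros. So $-P/Q$ is a nonconstant Möbius map that agrees with $F$ at the four points. Its four values are increasing, which rules out a pole between them. By Rolle's theorem, $F'=(-P/Q)'$ at three intermediate points. At these points $h$ equals a fixed multiple of the affine function $Q$, contradicting strict convexity.

Conversely, suppose $F$ is 1-admissible. Let $z_1,z_2,z_3$ be the successive increments of $F$ over $t-\frac{3a}2,\ t-\frac a2,\ t+\frac a2,\ t+\frac{3a}2$, and put
$$\Delta(t,a)=(z_1+z_2)(z_2+z_3)-4z_1z_3.$$
If $\Delta=0$, the four points and their images have the same cross-ratio, so a Möbius map interpolates $F$ there. Hence $\Delta$ never vanishes. Since $\Delta(0,a)\to1$ as $a\to\infty$, it is positive everywhere. Taylor expansion gives
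$$\Delta=a^4(3F''^2-2F'F''')+o(a^4),$$
so $h$ is convex. If $h$ were affine on an interval, $F$ would be a Möbius map there, contradicting admissibility. So $h$ is strictly convex.

**(c)** Let $\psi(t)=t/\{2\Phi(t)-1\}$. This function is even. It is proportional to $1+t^2/6+t^4/360+O(t^6)$ near zero, and $\psi(t)\sim t$ as $t\to\infty$. Therefore $\psi(5a)-3\psi(3a)+2\psi(a)$ is positive for small $a$ and negative for large $a$.

At a root $a$, the function $\psi$ agrees with some $c+c't^2$ at $t=a,3a,5a$. Then $(c+c't^2)\{2\Phi(t)-1\}-t$ vanishes at the six equally spaced points $\pm a,\pm3a,\pm5a$.

**(d)** The determinant of $B$ is real analytic on the connected set of boxes, and by Lemma 2 it is not identically zero. So the singular boxes form a Lebesgue null set. Build the random box of Section A.2 from the $d$ covariates with densities. It is almost surely nonsingular, and the same identification argument applies. ∎

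### A.4 Proof of Proposition 2

By the analogue of (1), it suffices to show that if $\sum_sf_s\prod_jq_{sj}=0$ almost everywhere, with each $f_s$ of order $k$, then every $f_s=0$.

Draw $K$ independent points from $\nu$. Use them to form a $K^d$ grid in the $d$ specified covariates, holding the other covariates at the first point. The equation holds almost surely on the whole grid. No vector $(q_{sj}(X_j))_s$ is confined to a proper subspace. Hence, given the first point, there is positive probability that $q_{1j},\dots,q_{Kj}$ form a basis of the functions on axis $j$ of the grid, for every $j$.

On that event, expand in the tensor basis, which is indexed by words in $\{1,\dots,K\}^d$. Term $s$ involves only words with at least $k+1$ letters equal to $s$. These sets of words are disjoint for different $s$. So each term vanishes on the grid, and each $f_s$ vanishes at the first point. ∎

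### A.5 Proof of Theorem 2

Work in one half of the sample and condition on the other. Note that $\mathbb E[\rho\mid X]=0$ and that $\mathbb E[\rho^2\mid X]$ is bounded. Also $J=\mathbb E|b|^2\le\zeta^2$.

*The matrix.* Let $V=\mathbb E[R\mid X]$, which is $\hat V$ with $e$ in place of $\hat e$. By (3), the eigenvalues of $\Gamma=\mathbb E[VV']$ lie in $[\kappa^2,1]$. Let $A=\mathbb E[\hat VV']$. In operator norm,
$$\|A-\Gamma\|\le\sqrt2\sup|\hat e-e|=o_p(1),\qquad\|\hat A-A\|=O_p(\zeta\sqrt{J/n})=o_p(1).$$
Thus $A^{-1}$ and $\hat A^{-1}$ exist and are bounded with probability tending to one.

*The coefficients.* Let $\beta$ be the coefficient vector of the projection of $\tau$ on $\mathcal H_n^2$. Let $r=(r_0,r_1)$ be the remainder, so that $\|r\|=O(n^{-1/2})$. Then
$$\hat\beta-\beta=\hat A^{-1}\mathbb P_n\hat V\tilde\rho,\qquad\tilde\rho=\rho+\omega(\mu-\hat\mu)+(Z/\pi)r_S .$$
The mean of $\hat V\tilde\rho$ is $\mathbb E[\hat V\,Tr]$, which has norm at most $\|r\|$. Its second moment is $O_p(J+\zeta^2\|r\|^2)=O_p(J)$. Hence $|\hat\beta-\beta|=O_p(\sqrt{J/n})$, which gives the rate for $\hat\tau_s$.

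*The representer.* Let $\ell$ represent $L_s$ in the coordinates of $\mathcal H_n^2$, and note that $|\ell|$ is bounded. Put $\gamma=(A')^{-1}\ell$ and $\tilde w=\gamma'\hat V$. By (4), $\ell'\Gamma^{-1}V$ is the projection of $w_s$ on $T\mathcal H_n^2$, and by (ii) it converges to $w_s$. Since $\|A-\Gamma\|$ and $\sup|\hat e-e|$ are $o_p(1)$, we get $\|\tilde w-w_s\|=o_p(1)$.

*The expansion.* A second-moment bound gives $|\gamma'(\hat A-A)|=O_p(\zeta/\sqrt n)$. Therefore
$$\ell'(\hat\beta-\beta)=\mathbb P_n\tilde w\tilde\rho-\gamma'(\hat A-A)(\hat\beta-\beta)=\mathbb P_n\tilde w\tilde\rho+o_p(n^{-1/2}).$$
Subtracting $L_sr=\mathbb E[w_sTr]$ gives
$$L_s(\hat\tau-\tau)=(\mathbb P_n-\mathbb E)\tilde w\tilde\rho+\mathbb E[(\tilde w-w_s)Tr]+o_p(n^{-1/2}).$$
The middle term is $o_p(n^{-1/2})$ by Cauchy–Schwarz. For a constant $C$,
$$\mathbb E(\tilde w\tilde\rho-w_s\rho)^2\le C\big\{\|\tilde w-w_s\|^2+\|\tilde w\|^2\sup|\hat\mu-\mu|^2+|\gamma|^2\zeta^2\|r\|^2\big\}=o_p(1).$$
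So $L_s(\hat\tau-\tau)=\mathbb P_nw_s\rho+o_p(n^{-1/2})$.

Let $\hat L_s$ be the sample version of $L_s$ used in step 3. Since $|\hat\ell-\ell|=O_p(\sqrt{J/n})$,
$$(\hat L_s-L_s)(\hat\tau-\tau)=O_p(J/n+\|r\|/\sqrt n)=o_p(n^{-1/2}).$$
The remaining term, $(\hat L_s-L_s)\tau$, is the error of a subgroup mean and yields the first part of $\varphi$. Thus $\hat\ell'\hat\beta-\tau^s=\mathbb P_n\varphi+o_p(n^{-1/2})$. Averaging the two halves proves asymptotic normality.

*The variance.* Put $\hat\gamma=(\hat A')^{-1}\hat\ell$, $\hat w=\hat\gamma'\hat V$, and $\hat\rho=D-R'\hat\beta$. The bounds above give $|\hat\gamma-\gamma|=O_p(\zeta/\sqrt n)$. Hence
$$\mathbb P_n(\hat w-\tilde w)^2(1+\rho^2)=O_p(\zeta^2J/n)=o_p(1).$$
It follows that $\mathbb P_n(\hat w-w_s)^2\rho^2=o_p(1)$ and $\mathbb P_n\hat w^2=O_p(1)$. Next,
$$|\hat\rho-\rho|\le C\{\zeta|\hat\beta-\beta|+\sup|\hat\mu-\mu|+Z|r_S|\}.$$
The first two terms are $o_p(1)$, and $\mathbb P_n\hat w^2Zr_S^2=O_p(\zeta^2/n)$. Thus $\mathbb P_n(\hat w\hat\rho-w_s\rho)^2=o_p(1)$. The same bounds give $\mathbb P_n(\hat\tau_s-\tau_s)^2=o_p(1)$. So $\mathbb P_n(\hat\varphi-\varphi)^2=o_p(1)$, and the law of large numbers completes the proof. ∎

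### A.6 Proof of Proposition 3

For each bounded nonzero $f\in\mathcal H^2$, Lemma 6 gives a Gaussian submodel through the stated law. It has $\tau^s=\varepsilon L_sf$, and its Fisher information for $\varepsilon$ is $\pi(1-\pi)\|Tf\|^2/\sigma^2$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the normalized risk below by the squared derivative of the target divided by the information. Here that ratio is
$$\frac{\sigma^2(L_sf)^2}{\pi(1-\pi)\|Tf\|^2}.$$
Take the supremum over bounded $f$ and use (4). At the stated law, with $\mu=0$, we have $\varphi=w_s\omega Y$, whose variance equals the bound. ∎

### A.7 Proof of Theorem 3

Let $\Pi_i$ be the orthogonal projection on the Hoeffding components involving exactly $i$ covariates. We use a theorem of Gottlieb (1966): if $a\le a'$ and $a+a'\le q$, the inclusion matrix between the $a$-subsets and the $a'$-subsets of a $q$-set has rank $\binom qa$.

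**Lemma 7.** *For $0\le j\le k$, the map $h\mapsto\Pi_{k+j+1}(G^{2j+1}h)$ is bounded below on the range of $\Pi_{k-j}$.*

*Proof.* For each covariate $i$, choose an orthogonal basis of its mean-zero functions that includes $g_i$ when $v_i>0$. A tensor basis element in the range of $\Pi_{k-j}$ has the form $\eta\prod_{i\in I}g_i$. Here $\eta$ is a product of other basis functions over a set $I_0$ disjoint from $I$, and $|I|+|I_0|=k-j$. The map sends this element to
$$(2j+1)!\,\eta\sum_{I'}\prod_{i\in I'}g_i,$$
where $I'\supset I$ ranges over the sets of $|I|+2j+1$ predictive covariates outside $I_0$.

The map is therefore an orthogonal sum of blocks indexed by $\eta$. Each block is a diagonally rescaled inclusion matrix that depends only on $I_0$. Since $|I|+|I'|=d-2|I_0|$, and at least $d-|I_0|$ predictive covariates lie outside $I_0$, each block is injective. Only finitely many distinct blocks occur, so the lower bound is uniform. ∎

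*Upper bound.* Let $f\in\mathcal H^2$ satisfy $\|Tf\|\le\alpha^d$, and put $U=1+\|u\|$. All $o(\cdot)$ terms below are uniform in $f$. Since $G$ is bounded, (5) gives
$$Q_j(\alpha G)\,Tf=Q_j(\alpha G)f_0+P_j(\alpha G)u+\alpha^{2j+1}\{c_jG^{2j+1}+o(1)\}u .$$
The first two terms on the right have order $k+j$. Applying $\Pi_{k+j+1}$ removes them, so
$$|c_j|\,\|\Pi_{k+j+1}(G^{2j+1}u)\|\le\alpha^{2(k-j)}+o(U).\tag{6}$$
Components of $u$ below order $k-j$ do not contribute to the left side. By Lemma 7 and induction on $j=0,\dots,k-1$, we get $\|\Pi_{k-j}u\|=o(U)$. Hence $\|u-\mathbb Eu\|=o(U)$.

Now $\Pi_dG^d=d!\,\mathcal E_d(g_1,\dots,g_p)$, which has norm $d!\sqrt{\mathcal E_d(v)}$. So (6) with $j=k$ gives
$$d!\,|c_k|\sqrt{\mathcal E_d(v)}\;|\mathbb Eu|\le1+o(U).\tag{7}$$
It follows that $U$ is bounded for small $\alpha$. So is the norm of $f_0=Tf-eu$, and (3) follows by homogeneity.

Finally, $f_s=Tf+(s-e)u$, and $e\to F(t_0)$ uniformly. Therefore
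$$L_sf=\{s-F(t_0)\}\,\mathbb Eu+o(1).\tag{8}$$
Combining (4), (7), and (8) gives the upper bound.

*Lower bound.* Newton's identities express $d!\,\mathcal E_d(g)$ as a signed sum over permutations of $d$ letters, in which a cycle of length $i$ contributes the additive function $\sum_jg_j^i$. The identity permutation contributes $G^d$. A permutation with $q$ fixed points contributes $G^q$ times a product of at most $\lfloor(d-q)/2\rfloor$ additive functions. When $q$ is positive and even, move one factor $G$ into that product. This gives
$$d!\,\mathcal E_d(g)=h+\sum_{j=0}^kG^{2j+1}h_j,$$
where $h$ has order $k$, $h_j$ has order $k-j$, $h_k=1$, and all are bounded. Define
$$u=\sum_{j=0}^k\frac{\alpha^{2(k-j)}}{c_j}Q_j(\alpha G)h_j,\qquad f_0=\alpha^dh-\sum_{j=0}^k\frac{\alpha^{2(k-j)}}{c_j}P_j(\alpha G)h_j .$$
Both have order $k$. By (5), $Tf=\alpha^d\{d!\,\mathcal E_d(g)+o(1)\}$ uniformly, while $u\to1/c_k$. Equations (4) and (8) give the matching lower bound.

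*The logit.* The classical diagonal Padé polynomials of the exponential satisfy $p_j(0)=q_j(0)=1$ and
$$q_j(t)\exp(t)-p_j(t)=\frac{(-1)^j(j!)^2}{(2j)!\,(2j+1)!}\,t^{2j+1}+O(t^{2j+2}).$$
Write $F_0=F(t_0)$, and take $P_j=F_0p_j$ and $Q_j=(1-F_0)q_j+F_0p_j$. Then
$$Q_j(t)F(t_0+t)-P_j(t)=F_0(1-F_0)\,\frac{q_j(t)\exp(t)-p_j(t)}{1-F_0+F_0\exp(t)} .$$
Hence (5) holds, with $d!\,|c_k|=F_0(1-F_0)/\binom{2k}{k}$. Substituting this value gives the stated formula. ∎
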